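# On-Line Parametric Submodular Function Minimization at the Weakly Polynomial Cost of a Single Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functions of a strong map sequence arrive one at a time, and each must be minimized before the next is chosen. Suppose that there are $k$ integer-valued submodular functions on $n$ elements, bounded by $M$ in absolute value, and that earlier functions can still be evaluated. We give a randomized algorithm that maintains a compact representation of all the minimizers in total time $(n^2+k)\mathrm{EO}+n^3$, up to factors polylogarithmic in $nM$. Here EO is the time of one evaluation. For $k\le n^2$ this matches the weakly polynomial bound of Lee, Sidford and Wong for a single function. For this task and $M\ge n^2$, the number of evaluations is optimal up to such factors. We apply the algorithm to on-line allocation, covering and minimum ratio problems.

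## 1 Introduction

Submodular function minimization (SFM) is one of the basic tractable problems of combinatorial optimization [7, 10]. Let $n$ be the size of the ground set and EO the time of one evaluation. For integer values bounded by $M$, the cutting plane method of Lee, Sidford and Wong [16] takes $\tilde O(n^2\mathrm{EO}+n^3)$ time. Throughout, $\tilde O$ hides factors polylogarithmic in $nM$. Ene and Nguyen [5] recently obtained such a bound with no dependence on $M$.

One often has to minimize a sequence of $k$ functions whose marginal values all move in the same direction. Gallo, Grigoriadis and Tarjan [8] discovered that, for an important class of cut functions, a long sequence costs no more than one member. Iwata, Murota and Shigeno [12] placed this phenomenon in the setting of strong maps. For general submodular functions, Fleischer and Iwata [6] achieved $O((n^7+kn^2)\mathrm{EO}+n^8)$ time. Building on Orlin's algorithm [19], Nagano [17] achieved $O(n^5\mathrm{EO}+n^6+k(n^2\mathrm{EO}+n^3))$ time, and $O((n^5+kn^3)\mathrm{EO}+n^6)$ time for compact representations of all the minimizers.

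These algorithms work *on-line*: the next function may depend on the answers already given. They gain their efficiency from distance labels that stay valid when the function changes. Cutting planes have no such persistence. If the whole sequence is known in advance, one can still use them, by minimizing the middle function and splitting the ground set (see, e.g., [14]). They also handle a single line search [11]. For the on-line problem, however, the best bounds we know of are Nagano's and the bound $\tilde O(k(n^2\mathrm{EO}+n^3))$ obtained by starting afresh each time.

We solve the on-line problem, with high probability, in total time

$$\tilde O\big((n^2+k)\,\mathrm{EO}+n^3\big),$$

including compact representations of all the minimizers (Theorems 8 and 10). For $k=n^2$, minimizing every function takes $O(n^5)$ evaluations by Nagano's algorithm, $\tilde O(n^4)$ by restarting, and $\tilde O(n^2)$ by ours. For representing all the minimizers, our number of evaluations is optimal up to the hidden factors when $M\ge n^2$ (Proposition 11).

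Unlike the algorithms of [6, 17], ours is randomized and weakly polynomial, and it evaluates earlier functions of the sequence. We do not prove a strongly polynomial version. Access to earlier functions is automatic for the usual families $f-z_t$ and $f-\lambda_tg$.

The main difficulty is that a certificate of optimality is a convex combination of about $n$ extreme bases. Even re-evaluating it for a new function takes about $n^2$ evaluations. We keep the certificate implicitly, as a random order, and find by sampling where it has become deficient. We then repair a deficiency of $j$ units by a cutting plane computation in dimension only $\tilde O(j)$.

Two ingredients have precedents. Sampling from a nonnegative difference of marginal values by binary search comes from approximate SFM [1, 3]. The schedule of repairs resembles the multilevel scheme for expander pruning in [18].

Section 2 fixes the model. Section 3 presents the algorithm and the lower bound. Section 4 gives applications.

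## 2 Preliminaries

**Submodular functions and bases.** Let $|V|=n$, and let $h:2^V\to\mathbb R$ be submodular with $h(\varnothing)=0$. Write $h(X\mid Y)=h(X\cup Y)-h(Y)$ and $x(X)=\sum_{v\in X}x(v)$. A *base* is a vector $x$ with $x(X)\le h(X)$ for all $X$ and $x(V)=h(V)$.

A total order generates a base $b$, in which $b(v)$ is the marginal value of $v$ given its predecessors [4]. If the order sorts $y\ge0$ nonincreasingly, then

$$\langle b,y\rangle=\int_0^\infty h(\{v:y(v)>\xi\})\,d\xi. \tag{1}$$

The minimizers of $h$ are closed under union and intersection. Their *compact representation* consists of the minimal minimizer $X^{\min}$, the maximal minimizer $X^{\max}$, and a digraph on $X^{\max}\setminus X^{\min}$. The minimizers are the sets $X^{\min}\cup X$ such that no arc leaves $X$.

**Strong map sequences.** We consider submodular functions $h_1,\dots,h_k$ with $h_t(\varnothing)=0$ and $h_{t+1}(X\mid Y)\le h_t(X\mid Y)$ for all $X,Y$. Their minimal and maximal minimizers grow with $t$ [21]. The opposite direction, written $f_1\leftarrow\cdots\leftarrow f_k$ in [17], reduces to this one by $h_t(X)=f_t(V\setminus X)-f_t(V)$.

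The values are integers of absolute value at most a known $M\ge2$. At time $t$ the algorithm may evaluate $h_1,\dots,h_t$, and it must report the changes to its output. The next function may depend on everything that has happened.

**Conventions.** Running times count arithmetic operations and evaluations. Let $\Lambda$ be an integer that is a sufficiently large constant multiple of $\log(nM)$. Each randomized subroutine below fails with probability at most $(n+1)e^{-\Lambda}$, conditionally on the past. There are only $\tilde O(n)$ such calls, regardless of $k$. We therefore assume in the analysis that all of them succeed. This has probability $1-(nM)^{-c}$, for any desired constant $c$.

**Cutting planes.** We use the following result as a black box.

**Lemma 1 (Lee, Sidford and Wong [16])** *There is a randomized algorithm that queries points of $[0,1]^d$. Each query is either accepted, which ends the run, or answered by a linear inequality that it violates. If no query is accepted, the algorithm stops when the points of the cube satisfying all the answers contain no ball of a prescribed radius $\rho$. In expectation it makes $O(d\log(d/\rho))$ queries and $d^3\log^{O(1)}(d/\rho)$ other operations.*

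We always have $d,1/\rho\le(nM)^{O(1)}$. Hence, for an integer constant $c_0$, a run ends within $c_0d\Lambda$ queries and $\tilde O(d^3)$ operations with probability at least $1/2$. Otherwise we restart the procedure that called it. It suffices to make $O(\Lambda)$ attempts.

The next standard consequence is proved in Appendix A.

**Lemma 2** *Let $g$ be submodular on $U\subseteq V$, with $g(\varnothing)=0$ and $g(X)\ge2\tau|X|$ for all $X$. Suppose that $\tau>0$ and that $g$ and $1/\tau$ are bounded by $(nM)^{O(1)}$. In $\tilde O(|U|^2\mathrm{EO}+|U|^3)$ time one can find a distribution on $\tilde O(|U|)$ orders of $U$ whose expected base is at least $\tau$ in every component.*

## 3 On-line parametric submodular function minimization

Put $h_0(X)=2M|X|$, and define $h_s$ for real $s\in[0,k]$ by linear interpolation. These functions are submodular, and

$$h_{s'}(X\mid Y')\le h_s(X\mid Y)\qquad(s\le s',\ Y\subseteq Y',\ X\cap Y'=\varnothing). \tag{2}$$

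Let $\tau_a=4^{1-a}M$, and let $m$ be the least index with $n\tau_m<1/2$. The algorithm keeps growing sets

$$V=Y_0\supseteq Y_1\supseteq\cdots\supseteq Y_m,$$

where $Y_1,\dots,Y_m$ are initially empty. Its output is $Y_m$. We call $C_a=Y_{a-1}\setminus Y_a$ the $a$-th *class*, and we shall maintain

$$h_s(X\mid Y_a)\ge\tfrac12\tau_a|X|\qquad(X\subseteq C_a). \tag{3}$$

Elements pass from class $a$ to class $a+1$ in *blocks*, and from class $m$ into $Y_m$. The only block of class 1 is $V$, which enters at time 0. When a block $U$ enters class $a$, let $Y'$ be the union of the blocks that entered this class earlier. We shall ensure that

$$h_s(X\mid Y')\ge2\tau_a|X|\quad(X\subseteq U),\qquad h_s(U\mid Y')\le4\tau_a|U|. \tag{4}$$

In §3.1–§3.3 we fix a class and assume (4) for the blocks entering it. We write $C,Y,\tau,h$ for the current $C_a,Y_a,\tau_a,h_s$. Let $L$ be the least positive integer with $2^L>4n(4L+6)$. The *unit* of the class is

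$$\eta=\tau/(4L+6).$$

### 3.1 Random orders and sampling

A *layer* is an explicit probability distribution on $\tilde O(n)$ lists of distinct elements. Each entry $v$ of a list carries a *record*, which is computed when the layer is created and never changed. Let $Q$ denote the predecessors of $v$ in the list. There are two kinds of layers.

- The layer of a block $U$ is given by Lemma 2 for $h(\cdot\mid Y')$. Its records are $h(v\mid Y'\cup Q)$.
- A *repair layer* consists of lists of elements of $C$, possibly empty. Its records are $h(v\mid Y\cup Q)$.

A *scheme* $P$ consists of at most $L$ repair layers, followed by the layers of all the blocks in order of entry. An outcome $\omega$ is obtained by drawing one list independently from each layer and concatenating the lists.

For $v\in C$, let $Q^\omega(v)$ be the set of elements preceding the first occurrence of $v$, and let $c^\omega(v)$ be the record at that occurrence. Define

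$$b^\omega(v)=h(v\mid Y\cup Q^\omega(v)),\qquad x_P=\mathbb E\,b^\omega .$$

Then $x_P$ is a base of $h(\cdot\mid Y)$ on $C$. We never compute it. By (2), $b^\omega\le c^\omega$. The *gap* of $P$ is

$$Z(P)=\mathbb E\,c^\omega(C)-h(C\mid Y)\ge0 .$$

For $A\subseteq C$ and $v\in C\setminus A$, put

$$d_A^\omega(v)=c^\omega(v)-h(v\mid Y\cup A\cup Q^\omega(v))\ge0,\qquad Z_A=\mathbb E\,d_A^\omega(C\setminus A).$$

Telescoping gives

$$Z_A=Z(P)+h(A\mid Y)-\mathbb E\,c^\omega(A)\le Z(P)+h(A\mid Y)-x_P(A). \tag{5}$$

**Lemma 3** *Suppose that $0\le\varphi^\omega(v)\le d_A^\omega(v)$ for $v\in C\setminus A$, and that each $\varphi^\omega(v)$ can be computed in $O(\mathrm{EO})+\tilde O(n)$ time. Let $\varphi=\mathbb E\varphi^\omega$, extended by zero on $A$, and let $\varepsilon,\mu\in(0,1]$. In $\tilde O((\mathrm{EO}+n)/(\varepsilon\mu))$ time one can find $\tilde\varphi\ge0$ with*

$$\varphi(v)\le\tilde\varphi(v)+\mu Z_A\quad(v\in C),\qquad \tilde\varphi(C)\le(1+\varepsilon)\varphi(C)+\mu Z_A .$$

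PROOF: We may assume $Z_A>0$. We show how to draw a pair $(\omega,v)$ with probability $\Pr(\omega)\,d_A^\omega(v)/Z_A$.

We have $d_A^\omega(C\setminus A)=c^\omega(C\setminus A)-h(C\mid Y\cup A)$, which depends on $\omega$ only through records. Fix the lists layer by layer, bisecting the range of list indices. Choose each half with probability proportional to its probability times the conditional expectation of $d_A^\omega(C\setminus A)$.

To do this quickly, store two tables with each layer when it is created. For each element $v$, they hold the prefix sums, over the lists $\sigma$ containing $v$, of $\Pr(\sigma)$ and of $\Pr(\sigma)$ times the record of $v$. An element occurs in at most $L+1$ layers, so its conditional expected record takes $O(L)$ operations. A bisection step thus costs $O(nL)$ in a repair layer and $O(|U|L)$ in the layer of a block $U$. Drawing $\omega$ takes $\tilde O(n)$ operations.

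For an initial segment $Q$ of the order that $\omega$ induces on $C\setminus A$, we have

$$d_A^\omega(Q)=c^\omega(Q)-h(Q\mid Y\cup A).$$

So binary search draws $v$ with $O(\log n)$ evaluations.

Take $N=O(\Lambda/(\varepsilon\mu))$ independent pairs. For each pair, add $(Z_A/N)\,\varphi^\omega(v)/d_A^\omega(v)$ to $\hat\varphi(v)$. Then $\mathbb E\hat\varphi=\varphi$, and every summand lies in $[0,Z_A/N]$. Chernoff bounds for each component and for the total show that $\tilde\varphi=(1+\varepsilon/3)\hat\varphi$ has the stated properties. □

### 3.2 Local repair

The *deficit* of a vector $x$ below a number $\theta$ is

$$\operatorname{def}(x,\theta)=\sum_v\max\{0,\theta-x(v)\}.$$

The next lemma removes most of a deficit of $j$ units, at the price of lowering the threshold by one unit. Its cost is proportional to $j$. Put $B=1000\Lambda$ and $H=4c_0\Lambda B$.

**Lemma 4** *Let $P$ be a scheme with fewer than $L$ repair layers and $Z(P)=\tilde O(n)\eta$. Let $x\le x_P$ satisfy $\operatorname{def}(x,\theta)\le\Delta=j\eta$, where $0\le\theta\le\tau$ and $j=\tilde O(n)$ is a positive integer. In $\tilde O(jn\,\mathrm{EO}+jn^2)$ time, a procedure* **Repair** *finds one of the following:*

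*(a) a set $U\subseteq C$ with $h(U\mid Y)\le\theta|U|-\Delta/100$;*

*(b) a scheme $P'$, formed by placing a repair layer in front of $P$, and a vector $x'\le x_{P'}$ such that*

$$\operatorname{def}(x',\theta-\eta)\le\Delta/12,\qquad Z(P')\le Z(P)+4H\Delta .$$

PROOF: Write $g(X)=h(X\mid Y)-\theta|X|$ and $z=x-\theta\mathbf 1$. Set

$$\gamma=\frac{\Delta}{100},\quad q=64jH,\quad K=\frac{\eta}{8H},\quad \varepsilon=\frac1{4\Lambda},\quad \mu=\frac{\eta}{4(Z(P)+4H\Delta)} .$$

Note that $\mu\le\varepsilon$ and $1/\mu=\tilde O(n)$.

We keep a growing working set $W$, initially $\{v:z(v)<-\eta/2\}$, which has at most $2j$ elements. We run Lemma 1 in dimension $2q$, so there are at most $T=2c_0q\Lambda$ queries. The first $q$ coordinates are assigned to elements as they join $W$. The other coordinates, $\zeta_1,\dots,\zeta_q$, are slack variables. A query with $\sum_i\zeta_i>1$ is answered by the inequality $\sum_i\zeta_i\le1$. Any other query starts a *round*.

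*Step 1: one round.* Let $y\in[0,1]^C$ agree with the query on $W$ and vanish elsewhere. Evaluate $g$ along an order of $W$ that sorts $y$ nonincreasingly. If some initial segment has value at most $-\gamma$, return it as outcome (a). Otherwise define

$$A_\xi=\{v:y(v)>\xi\},\qquad \psi(\xi)=g(A_\xi)+\gamma>0,\qquad I(\xi)=\gamma+\int_\xi^1\psi .$$

There is $\xi\in[0,1/100]$ with

$$\psi(\xi)\le100\Lambda\,I(\xi). \tag{6}$$

Otherwise $\ln I$ would fall by more than $\Lambda$ on this interval, whereas $\gamma\le I\le\gamma e^\Lambda$. It suffices to try $\xi=0$ and the values of $y$. Fix such a $\xi$, and put $A=A_\xi$ and $\nu=I(\xi)/2$. Let $\sigma$ list $A$ in the chosen order.

Placing $\sigma$ in front of $\omega$ lowers the marginal value of $v\in C\setminus A$ by

$$\varphi^\omega(v)=b^\omega(v)-h(v\mid Y\cup A\cup Q^\omega(v))\in[0,d_A^\omega(v)].$$

The expected total is $\varphi(C)=h(A\mid Y)-x_P(A)\le g(A)+\Delta$. Compute $\tilde\varphi$ by Lemma 3. By (5) and (6), both $\varphi(C)$ and $\tilde\varphi(C)$ are at most

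$$(1+2\varepsilon)\varphi(C)+\eta\ \le\ (1+2\varepsilon)g(A)+3\Delta\ \le\ B\nu. \tag{7}$$

Define $u\in\mathbb R^C$ to equal the marginal values of $g$ along $\sigma$ on $A$, to equal $z-\tilde\varphi$ on $W\setminus A$, and to vanish outside $W$. By (1), the contribution of $A$ to $\langle u,y\rangle$ is at least $I(\xi)-2\gamma+\xi g(A)$. Since $y\le\xi$ outside $A$, the remaining contribution is at least $-\xi\Delta-\xi\tilde\varphi(C)$. Using (7) and then (6),

$$\langle u,y\rangle\ge I(\xi)-2\gamma-2\varepsilon\xi g(A)-4\xi\Delta\ge\nu-6\gamma .$$

Choose $i$ with $\zeta_i\le1/q$, and say that the round *uses* $i$. The query violates

$$\langle u,y\rangle+6\gamma\le\nu\,(q\zeta_i+1)/4, \tag{8}$$

and we return this inequality.

Finally, add $\tilde\varphi(v)/\nu$ to the *load* of each $v\notin W$. Loads start at zero, and an element joins $W$ when its load reaches $H$. By (7), a round adds at most $B$ to the total load. Hence no load exceeds $2H$, and

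$$|W|\le2j+TB/H=2j+q/2\le q .$$

So the reserved coordinates suffice.

*Step 2: combining the rounds.* Suppose that the run ends without outcome (a). Index the data of the rounds by $r$, and define

$$\Omega=\Big\{\alpha:\ 0\le\alpha_r\le K/\nu_r,\ \sum_r\alpha_r\le1\Big\},\qquad w(\alpha)=\Big(1-\sum_r\alpha_r\Big)z+\sum_r\alpha_ru_r .$$

We claim that every $y\in[0,1]^C$ admits $\alpha\in\Omega$ with $\langle w(\alpha),y\rangle\ge-6\gamma$. Put

$$e_r=\max\{0,\langle u_r,y\rangle+6\gamma\}/\nu_r .$$

Suppose that $\sum_re_r<q/8$. Let $\zeta_i$ be $4/q$ times the sum of $e_r$ over the rounds using $i$. Give each assigned coordinate the value of $y$ on its element, and each unassigned coordinate the value 0. This point has $\sum_i\zeta_i<1/2$, and it satisfies each inequality (8) with slack at least $\nu_r/4\ge\gamma/8$. The coefficients are polynomially bounded in $nM$. Thus the answers leave a ball of radius $(nM)^{-O(1)}$ in the cube, contrary to Lemma 1.

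Therefore $\sum_re_r\ge q/8=\Delta/K$. Take $\alpha_r=K/\nu_r$ when $e_r>0$, and $\alpha_r=0$ otherwise. If $\sum_r\alpha_r\le1$, then

$$\langle w(\alpha),y\rangle\ge-\Delta+K\sum_re_r-6\gamma\ge-6\gamma .$$

If the sum exceeds 1, scale it down to 1. Then $w(\alpha)$ is a convex combination of vectors with $\langle u_r,y\rangle>-6\gamma$. This proves the claim.

Since $\operatorname{def}(w,0)=\max_{y\in[0,1]^C}\langle-w,y\rangle$, the minimax theorem gives $\alpha\in\Omega$ with $\operatorname{def}(w(\alpha),0)\le6\gamma$. The convex set of $\alpha\in\Omega$ with $\operatorname{def}(w(\alpha),0)\le7\gamma$ then contains a ball of radius $(nM)^{-O(1)}$. A second run of Lemma 1 finds such an $\alpha$ in $\tilde O(T^2n+T^3)$ operations, with no evaluations.

*Step 3: the new scheme.* The new layer chooses $\sigma_r$ with probability $\alpha_r$, and the empty list with the remaining probability. By (5) and (7),

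$$Z(P')=\Big(1-\sum_r\alpha_r\Big)Z(P)+\sum_r\alpha_rZ_{A_r}\le Z(P)+KBT=Z(P)+4H\Delta .$$

Let $W_r$ be the working set at the start of round $r$. Condition on the choice of $\sigma_r$, and consider the expected marginal value of $v$ minus $\theta$.

- If $v\in W_r$, it is at least $u_r(v)-\mu Z_{A_r}$.
- If $v\notin W_r$, then $z(v)\ge-\eta/2$ and $u_r(v)=0$. So it is at least $u_r(v)-\eta/2-\tilde\varphi_r(v)-\mu Z_{A_r}$.

The bound on loads and the choice of $\mu$ give

$$\sum_{r:\,v\notin W_r}\alpha_r\tilde\varphi_r(v)\le2HK=\eta/4,\qquad \mu\sum_r\alpha_rZ_{A_r}\le\eta/4 .$$

Hence $x'=(\theta-\eta)\mathbf 1+w(\alpha)$ satisfies $x'\le x_{P'}$. Its deficit below $\theta-\eta$ is at most $7\gamma\le\Delta/12$.

There are $\tilde O(j)$ rounds, each taking $\tilde O(n\,\mathrm{EO}+n^2)$ time. □

### 3.3 Maintaining a class

The threshold cannot be lowered at every repair. We therefore keep $L+1$ certificates, and rebuild those with lower thresholds more often.

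**Loss and updates.** The *value* of the class is $h(C\mid Y)$. It rises by $h(U\mid Y')$ when a block $U$ enters. It falls by $\operatorname{val}(U):=h(U\mid Y)$ when a set $U$ is moved from $C$ to $Y$. It also falls as $s$ increases, and we call this last decrease the *loss*.

Time advances on a grid of spacing $(nM)^{-O(1)}$ that contains the integers. The grid is so fine that in one step $h_s(V)$ falls by at most the smallest unit of any class. The class is *updated* as soon as its loss since the previous update reaches $\eta$. Thus the loss between two updates lies in $[\eta,2\eta)$.

**Levels.** Level $i$, for $0\le i\le L$, has a scheme $P_i$, a vector $x_i$, and the threshold

$$\theta_i=\tau-2(L-i)\eta .$$

All levels are considered built at time 0, before any block enters. When a block enters, its layer is appended to every $P_i$, and each $x_i$ is extended by the value $\tau$ on the block.

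If $v$ was in $C$ when level $i$ was last built, let $b_i^\omega(v)$ be the value that $b^\omega(v)$ had at that moment. If $v$ entered later, let $b_i^\omega(v)=c^\omega(v)$. This number can be computed from earlier functions, and (2) gives $b^\omega\le b_i^\omega\le c^\omega$ on $C$. On the set of all elements that have been in $C$ since the build, we maintain

$$x_i\le\mathbb E\,b_i^\omega,\qquad \operatorname{def}(x_i,\theta_i)\le2^i\eta. \tag{9}$$

By Lemma 2, the entry of a block preserves (9). The following procedure builds level $i-1$ from level $i$.

**Procedure Build**$(i-1)$

1. Apply Lemma 3 to $P_i$ with $A=\varnothing$, $\varphi^\omega=b_i^\omega-b^\omega$, $\varepsilon=1$ and $\mu=\eta/(Z(P_i)+\eta)$. Put $x=x_i-\tilde\varphi-\eta\mathbf 1$ on $C$.
2. Call **Repair** with $P_i$, $x$, $\theta=\theta_i-\eta$ and $\Delta=6\cdot2^i\eta$.
3. In outcome (a), move $U$ from $C$ to $Y$ and return to step 1. In outcome (b), set $(P_{i-1},x_{i-1}):=(P',x')$.

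In the $p$-th update, let $2^e$ be the largest power of two dividing $p$. We run **Build**$(e)$, **Build**$(e-1)$, …, **Build**$(0)$. All elements that leave $C$ during this update form one block, which then enters the next class.

**Lemma 5** *During the first $2^L-1$ updates, (9) is maintained and every call of* **Repair** *satisfies the assumptions of Lemma 4. Each* **Build** *makes at most 34 such calls.*

PROOF: We use induction over the calls. Consider **Build**$(i-1)$. Level $i$ was built either in this update or $2^{i-1}$ updates ago. So the loss $\ell$ since then is less than $2^i\eta$.

Let $U$ range over the sets that have left $C$ since then. The total of $\mathbb Eb_i^\omega$ over $C$ and these sets equals the value of the class at the build plus the values of the later blocks. Hence it equals $h(C\mid Y)+\ell+\sum_U\operatorname{val}(U)$. In step 1, (9) therefore gives

$$0\le\varphi(C)=\ell+\sum_U\big(\operatorname{val}(U)-\mathbb Eb_i^\omega(U)\big)\le2^{i+1}\eta+\sum_U\big(\operatorname{val}(U)-\theta_i|U|\big). \tag{10}$$

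Every such $U$ was found with a threshold below $\theta_i$, so each term of the last sum is negative. A set found in the present **Build** contributes at most $-0.06\cdot2^i\eta$. Thus outcome (a) occurs at most 33 times, and always $\varphi(C)\le2^{i+1}\eta$.

By Lemma 3, $x\le x_{P_i}$ and

$$\operatorname{def}(x,\theta_i-\eta)\le2^i\eta+2\varphi(C)+\eta\le\Delta .$$

The current gap of $P_i$ exceeds its gap at the build by at most $\varphi(C)$. So the gap of $P_{i-1}$ at its build exceeds that of $P_i$ at its build by at most $(2+24H)2^i\eta$. Level $L$ starts with gap zero. Summing over the levels, every gap used is $O(H2^L\eta)=\tilde O(n)\eta$. Also, $P_i$ has at most $L-i$ repair layers. Hence Lemma 4 applies, and outcome (b) gives (9) for level $i-1$. □

**Proposition 6** *The class has fewer than $2^L$ updates. Inequality (3) holds at every grid time, both before and after an update. Every block passed to a next class satisfies (4) for that class. The total time spent on entries and updates is $\tilde O(n^2\mathrm{EO}+n^3)$.*

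PROOF: Suppose that fewer than $2^L$ updates have been made. From the last build of level 0 until the next update begins, no element leaves and the loss is less than $2\eta$. By (9), every nonempty $X\subseteq C$ satisfies

$$h(X\mid Y)\ge x_{P_0}(X)\ge\theta_0|X|-3\eta\ge(\theta_0-3\eta)|X|=\tfrac12\tau|X| .$$

In particular, the value of the class and the value of each outgoing block are nonnegative. By (4), entering blocks bring a total value of at most $4\tau n$. So the total loss is at most $4\tau n=4n(4L+6)\eta<2^L\eta$, and update number $2^L$ never occurs.

Let $U$ be an outgoing block, and take $Y$ at the start of its update. This $Y$ is the union of the earlier outgoing blocks. The first part of (4) follows from (3), since $\tau_{a+1}=\tau/4$. The second follows by adding the inequalities of outcome (a) for the sets that make up $U$.

Finally, **Build**$(i)$ runs at most $2^{L-i}$ times, at a cost of $\tilde O(2^i(n\,\mathrm{EO}+n^2))$ each. We have $2^L=\tilde O(n)$. The entering blocks are disjoint, so the calls of Lemma 2 also fit within the bound. □

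### 3.4 The algorithm OL-SFM

**Algorithm OL-SFM**

1. Set $s:=0$ and $Y_1:=\cdots:=Y_m:=\varnothing$. Let $V$ enter class 1.
2. On receiving $h_t$, repeat the following while $s<t$:
   - Advance $s$ to the first grid time at which some class needs an update, or to $t$ if that comes first.
   - Update the classes that need it.
3. Report $Y_m$, and return to step 2 for the next function.

The initial block satisfies (4). By induction on $a$, Proposition 6 applies to every class.

**Lemma 7** *At every grid time $s$, before and after the updates, each $X\subseteq V$ satisfies*

$$h_s(X)\ge h_s(X\cap Y_m)>h_s(Y_m)-\tfrac12 .$$

*The first inequality is strict unless $X\subseteq Y_m$.*

PROOF: By submodularity and (3),

$$h_s(X)-h_s(X\cap Y_m)\ge\sum_ah_s(X\cap C_a\mid Y_a)\ge\tfrac12\sum_a\tau_a|X\cap C_a| .$$

Now add the blocks of $Y_m$ to $X\cap Y_m$ in the order in which they left class $m$. Suppose that $U$ left at time $s'$, and let $Y'$ be the union of its predecessors. By (2), adding $U$ increases $h_s$ by at most

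$$h_{s'}(U\mid Y')-h_{s'}(X\cap U\mid Y')\le\tau_m|U| .$$

Here the first term is at most $\tau_m|U|$ by outcome (a), and the subtracted term is nonnegative by (3). The total increase is at most $n\tau_m<1/2$. □

**Theorem 8** *Let $h_1,\dots,h_k$ be an on-line strong map sequence of integer-valued submodular functions bounded by $M$, whose earlier members remain available. With high probability,* **OL-SFM** *reports the maximal minimizer of every $h_t$, in total time*

$$\tilde O(n^2\mathrm{EO}+n^3)+O(k\log(nM)\,\mathrm{EO}).$$

PROOF: Correctness follows from Lemma 7 and integrality. There are $m=O(\log(nM))$ classes, so Proposition 6 bounds the cost of all entries and updates.

Within $[t-1,t]$, the loss of each class is linear in $s$ between updates. Its slope is determined by the values $h_{t-1}(Y_a)$ and $h_t(Y_a)$. Each advance of $s$ therefore takes $O(m\,\mathrm{EO})$ time. There are $k+\tilde O(n)$ advances. □

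The minimal minimizers are obtained by running the algorithm on $(n+1)h_t(X)+|X|$.

### 3.5 All the minimizers

A *zero set* of a function is a set on which it vanishes. We need the following static fact, proved in Appendix B.

**Lemma 9** *Let $g\ge0$ be an integer-valued submodular function on $N\subseteq V$, bounded by $2M$, with $g(\varnothing)=g(N)=0$. A maximal chain of zero sets can be found in $\tilde O(|N|^2\mathrm{EO}+|N|^3)$ time with high probability.*

We call the successive differences of such a chain *atoms*.

**Theorem 10** *Under the assumptions of Theorem 8, a compact representation of $\arg\min h_t$ can be maintained on-line in total time $\tilde O((n^2+k)\mathrm{EO}+n^3)$, with high probability.*

PROOF: Maintain $X_t^{\min}$ and $X_t^{\max}$ by Theorem 8. Let $G_t=X_t^{\max}\setminus X_t^{\min}$, and let $g_t=h_t(\cdot\mid X_t^{\min})$ on $G_t$. It suffices to maintain, for each $v\in G_t$, the smallest zero set $R_t(v)$ of $g_t$ containing $v$. The digraph has arcs from $v$ to the elements of $R_t(v)$.

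Put $D=G_{t-1}\cap G_t$ and $Q=X_{t-1}^{\max}\cap X_t^{\min}$. For $X\subseteq D$, (2) gives

$$0\le g_t(X)\le h_{t-1}(X\mid Q),$$

and the difference of the last two expressions is nondecreasing in $X$. For $X=D$, the right side is $h_{t-1}(X_{t-1}^{\max})-h_{t-1}(Q)\le0$. Hence $Q$ minimizes $h_{t-1}$, the set $D$ is a zero set of $g_t$, and the two functions agree on all subsets of $D$.

It follows that $R_t(v)=R_{t-1}(v)\cap D$ for $v\in D$. Moreover, the surviving atoms, in their old order, give a maximal chain up to $D$.

Extend this chain to $G_t$ by applying Lemma 9 to $g_t(\cdot\mid D)$. For each new element $v$, compute $R_t(v)$ by the method of Bixby, Cunningham and Topkis [2]. Start from the first member of the chain containing $v$. Scan the earlier atoms backwards, and delete each one whose deletion leaves a zero set.

An atom inside $R_t(v)$ cannot be deleted. Every other atom is deleted, because what remains is the union of $R_t(v)$ and a member of the chain. This takes $O(n\,\mathrm{EO}+n^2)$ time.

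Each element is new at most once, which gives the bound. □

**Proposition 11** *Let $n\ge2$ and $M\ge n^2$. Any algorithm that performs the task of Theorem 10 with probability at least $2/3$ needs $\Omega(n^2/\log n+k)$ evaluations in the worst case.*

PROOF: Split $V$ into two halves, and consider the cut functions of digraphs whose arcs go from the first half to the second. These have $2^{\lfloor n^2/4\rfloor}$ different families of minimizers. An evaluation has at most $n^2$ possible answers. Some fixed choice of the random bits succeeds on two thirds of these inputs, so $\Omega(n^2/\log n)$ evaluations are necessary.

Next let $h_t(X)=|X|$ for all $t$. Compare this with the sequence that switches to $-|X|$ at time $t$. To be correct on both, the algorithm must evaluate $h_t$ at time $t$ with probability at least $1/3$. So it makes at least $k/3$ evaluations in expectation. □

A quadratic lower bound for the related problem of minimizing over nonempty proper subsets appears in [9].

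## 4 Applications

### 4.1 Dual ascent in a submodular polyhedron

Let $f$ be a nondecreasing integer-valued submodular function with $f(\varnothing)=0$ and $f(V)\le M$. Call $z$ *feasible* if $z(X)\le f(X)$ for all $X$. Many algorithms start from $z=0$ and repeatedly raise a set $S$ of components until a constraint stops them.

We run **OL-SFM** up to $h_1=f$, and then follow the path $f-z$. Proposition 6 and Lemma 7 use only (2), polynomial bounds on the values, and sufficiently fine steps. So we may raise $z$ on a fine grid, stop at any update, and change direction.

We raise the components in $S$ only while $S\cap Y_m=\varnothing$. Such a step preserves feasibility. Indeed, Lemma 7 gives $(f-z)(X)\ge(f-z)(X\cap Y_m)$ after the step, and the step does not change the right side. Taking $X=\varnothing$ in Lemma 7 also gives

$$f(Y_m)<z(Y_m)+\tfrac12. \tag{11}$$

**On-line allocation.** A request $(v,\beta)$, with $\beta$ a positive integer, asks us to increase $z(v)$ by the largest feasible amount not exceeding $\beta$. By induction, $z$ is integral between requests.

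Raise $z(v)$ until the amount $\beta$ has been added or $v\in Y_m$. In the second case, let $\delta$ be the amount added so far. The largest feasible amount is an integer, and by (11) it lies in $[\delta,\delta+1/2)$. So it equals $\lceil\delta\rceil$, and we continue to that value.

Thus $k$ adaptive requests are served exactly, with high probability, in total time $\tilde O((n^2+k)\mathrm{EO}+n^3)$. The direct method uses one minimization per request.

**On-line covering with submodular costs.** Nonempty sets $S_1,S_2,\ldots\subseteq V$ of size at most an integer $\kappa$ arrive one at a time. We must keep a growing set of small cost $f$ that meets all of them. The factor $\kappa$ is known for this problem [13, 15], and we obtain it at the cost of a single minimization.

When $S_t$ arrives, raise its components uniformly until it meets $Y_m$, say by the amount $\delta_t$. If $X^*$ is an optimal solution, then $\sum_t\delta_t\le z(X^*)\le f(X^*)$. By (11),

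$$f(Y_m)<\kappa\sum_t\delta_t+\tfrac12\le\kappa f(X^*)+\tfrac12 .$$

Integrality gives $f(Y_m)\le\kappa f(X^*)$. At most $n$ sets cause a raise. With high probability, the total time is $\tilde O(n^2\mathrm{EO}+n^3+\sum_t|S_t|)$.

### 4.2 Minimum ratio problems with growing weights

Let $f$ be an integer-valued submodular function with $f(\varnothing)=0$ that is positive on nonempty sets. Positive integer vectors $w_1\le w_2\le\cdots\le w_k$ arrive on-line, and all data are bounded by $M$. For $1/(nM)\le\epsilon\le1$, we maintain a nonempty set whose ratio $f(X)/w_t(X)$ is within a factor $1+\epsilon$ of the minimum.

Start with $\lambda=M$, and run **OL-SFM** on $f-\lambda w_t$, scaled to be integral. Whenever the maximal minimizer is nonempty, save it, divide $\lambda$ by a factor between $1+\epsilon/2$ and $1+\epsilon$, and restart. The factor is chosen so that $\lambda$ has a polynomially bounded denominator.

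When the maximal minimizer is empty, every ratio exceeds $\lambda$, while the saved set has ratio at most $(1+\epsilon)\lambda$. There are $O(\epsilon^{-1}\log(nM))$ restarts. With high probability, the total time is $\tilde O((n^2/\epsilon+k)\mathrm{EO}+n^3/\epsilon)$.

## Appendix A. The layer of a block

PROOF OF LEMMA 2: Run Lemma 1 on $[0,1]^U$. If a query has $y(U)<1/2$, answer with the inequality $y(U)\ge1/2$. Otherwise compute the base $b$ of an order sorting $y$ nonincreasingly, and answer with

$$\langle b,y\rangle\le\tfrac74\tau\,y(U).$$

The query violates this inequality, since (1) gives $\langle b,y\rangle\ge2\tau\,y(U)$.

Suppose that some probability vector $y$ had $\langle b,y\rangle\le\frac32\tau$ for every base found. Then the answers would leave a ball of radius $(nM)^{-O(1)}$ near $y$, which is impossible. By the minimax theorem, some convex combination of the bases found is at least $\frac32\tau$ in every component.

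Consequently, the combinations that are at least $\tau$ in every component contain a ball of radius $(nM)^{-O(1)}$ within the simplex of coefficients. A second run of Lemma 1 finds one of them. □

## Appendix B. A maximal chain of zero sets

We use random pivots, as in the algorithm of Schudy [20] for strongly connected components.

PROOF OF LEMMA 9: Call $u$ an *ancestor* of $v$, and $v$ a *descendant* of $u$, if every zero set containing $u$ contains $v$. This is a preorder. Its equivalence classes are the atoms, and the zero sets are the sets closed under taking descendants.

We refine a chain of zero sets, starting with $\varnothing\subseteq N$. In one round we treat every difference $J$ of the chain that has not been marked as an atom. Let $g_J$ be the minor of $g$ on $J$. Its zero sets are the closed sets of the preorder restricted to $J$.

Take a uniformly random order $v_1,v_2,\ldots$ of $J$. Let $R_i$ be the smallest zero set of $g_J$ containing $v_1,\dots,v_i$. It is the minimal minimizer of

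$$(|J|+1)\,g_J(X)-|X\cap\{v_1,\dots,v_i\}| .$$

These functions form a strong map sequence, so Theorem 8 computes all the $R_i$ in $\tilde O(|J|^2\mathrm{EO}+|J|^3)$ time.

Every element of a nonempty difference $R_i\setminus R_{i-1}$ is a descendant of $v_i$. Within this difference, the largest zero set avoiding $v_i$ is therefore the complement of the atom of $v_i$. One more minimization finds it. Refine the chain accordingly, and mark this atom. The whole round takes $\tilde O(|N|^2\mathrm{EO}+|N|^3)$ time.

Fix $v\in J$, and let $F$ be the set of its ancestors in $J$. The element $v$ falls into the difference belonging to the first element $u$ of $F$, and $u$ is uniform in $F$. If $v$ remains unmarked, its ancestors in its new difference are strict descendants of $u$ lying in $F$. There are at most $|F|^2/2$ strictly comparable pairs in $F$, so the expected number of these ancestors is at most $|F|/2$.

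Thus $v$ is still unmarked after $r$ rounds with probability at most $n2^{-r}$. After $O(\Lambda)$ rounds, every difference is an atom with high probability. □
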